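# Online Classification with a Cache the Size of the Margin Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer, Kandola and Singer bounded the cache of an online kernel classifier by a quantity of order $R^2/\gamma^2$, where $R$ is the radius of the data and $\gamma$ is its margin. We replace this quantity by the margin dimension $d$, the largest number of instances that can be shattered with margin $\gamma$. It never exceeds $R^2/\gamma^2$ and can be arbitrarily smaller. A deterministic algorithm that knows none of $d,R,\gamma$ keeps $O(d)$ examples and makes $O(d\ln(2+R^2/(\gamma^2d)))$ mistakes. The cache size is optimal up to a constant factor for *every* set of instances, and the mistake bound is optimal in the worst case. On inseparable data, a fixed cache of size $O((d+1)\epsilon^{-2}\ln(2/\epsilon))$ suffices to make at most $1+\epsilon$ times the best hinge loss in mistakes, plus a term independent of the number of rounds.

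## 1 Introduction and Motivation

An online kernel classifier pays for each stored example in memory and in prediction time. Crammer, Kandola and Singer [5] proposed to follow each insertion by the deletion of examples that have become redundant. They proved that on separable data their cache holds at most $(R^2+2\beta)/\gamma^2$ examples, where $\beta$ is the update tolerance. The same expression bounds the cache of the aggressive Perceptron that deletes nothing. Their theorem therefore leaves open how much deletion can save.

Later work removed the separability assumption. The Forgetron [7] and the Randomized Budget Perceptron [2] have mistake bounds in terms of the hinge loss. Ahpatron [10] brings the coefficient of this loss down to $1+\epsilon$ with a budget of order $R^2/(\gamma\epsilon)^2$. All three guarantees require a budget of order at least $R^2/\gamma^2$, as is necessary for orthogonal instances [7].

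Other methods adapt to the geometry of the data. The Projectron [13] avoids storing instances that are close to the span of its cache. The second-order Perceptron [3] has a spectral mistake bound but stores every mistake. Online leverage-score sampling [1] builds a dictionary whose size is an effective dimension times logarithmic factors in the number of rounds. In $\mathbb R^n$, Vaidya's cutting-plane method [16] keeps $O(n)$ constraints, but with a kernel $n$ may be as large as the sample.

We show that the necessary and sufficient cache size is the margin dimension, with no logarithmic factor in $R/\gamma$ or in the number of rounds. We obtain this cache size together with an optimal mistake bound, and then extend the result to inseparable data. To our knowledge neither guarantee was previously available.

Several ingredients are borrowed. On its cache, our first algorithm solves essentially the program of Gaussian margin machines [6], in the convex parametrization of [4]. Predicting with the center of an inscribed ellipsoid goes back to [15]. Deleting constraints of small leverage is Vaidya's idea [16], and regularized leverage scores appear in [8]. Our second algorithm shrinks old weights, as in [7], and discards half of a full cache, as in [9, 10]. Spectral estimates of shattering dimensions were studied in [11]; the one we need follows from restricted invertibility [14].

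Sec. 2 sets up the problem and gives the algorithm with a variable-size cache. Sec. 3 contains its analysis and the lower bounds. Sec. 4 treats a fixed-size cache on inseparable data, and Sec. 5 concludes.

## 2 Problem Setting and Algorithms

The learner receives examples $(x_1,y_1),\dots,(x_T,y_T)$, with $x_t\in\mathbb R^n\setminus\{0\}$ and $y_t\in\{-1,+1\}$. Before seeing $y_t$ it predicts $\operatorname{sign}(w\cdot x_t)$, where $w$ is a linear combination of cached instances and $\operatorname{sign}(0)=+1$. Write $z_t=y_tx_t$ and $R=\max_t\|x_t\|$. With a kernel, $\mathbb R^n$ is the span of the feature vectors. None of our bounds depends on $n$.

A set of instances is *$\gamma$-shattered* if, for every labeling of it, some $u$ with $\|u\|\le1$ satisfies $y_i\,u\cdot x_i\ge\gamma$ throughout the set. The *margin dimension* $d$ is the size of the largest $\gamma$-shattered subset of $\{x_1,\dots,x_T\}$. It is classical that $d\le\min\{n,R^2/\gamma^2\}$; see [17].

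We also use the spectral quantity

$$\kappa=\max_\mu\ \min_\Pi\Big\{\operatorname{rank}\Pi+\gamma^{-2}\sum_t\mu_t\|x_t-\Pi x_t\|^2\Big\},\tag{1}$$

where $\mu$ ranges over probability vectors and $\Pi$ over orthogonal projections. If $\lambda_j$ are the eigenvalues of $\sum_t\mu_tx_tx_t^\top$, the inner minimum equals $\sum_j\min\{1,\lambda_j/\gamma^2\}$.

If all instances lie within distance $R_k$ of a $k$-dimensional subspace, then $\kappa\le k+R_k^2/\gamma^2$. Taking $k=0$ gives $\kappa\le R^2/\gamma^2$. If $R_k=O(k^{-\alpha})$ then $\kappa=O(\gamma^{-2/(2\alpha+1)})$ as $\gamma\to0$, and exponential decay gives $\kappa=O(\ln(1/\gamma))$.

Our algorithms associate with a cache $C$ a vector $w$ and a positive definite matrix $\Sigma$. Put

$$m_i=w\cdot z_i,\qquad s_i=(z_i^\top\Sigma z_i)^{1/2}.$$

The pair $(w,\Sigma)$ minimizes

$$F_C(w,\Sigma)=\tfrac12\|w\|^2+\tfrac12\big(\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\big)+\sum_{i\in C}\psi_i(m_i,s_i),\tag{2}$$

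where

$$\psi_i(m,s)=\sup\big\{a(\beta-m)+b(s-\theta)\ :\ 0\le b\le a(1-a/c_i)\big\}.\tag{3}$$

The constraint in (3) forces $0\le a\le c_i$. We use two choices of parameters.

- *Hard penalties* have $c_i=\infty$ and $\theta=0$. Then $\psi_i$ is zero if $m\ge\beta+s$ and infinite otherwise. They are used only on separable data.
- *Soft penalties* have a finite weight $c_i>0$ and $\beta=\theta=1$. Then $\psi_i$ is proportional to $c_i$. It equals $c_i\max\{0,1-m\}$ when $s\le1$, and is a smoothed hinge loss when $s>1$.

In the variables $w$ and $Q=\Sigma^{1/2}$, the objective is strictly convex and has compact sublevel sets. In the hard case, a large multiple of a separator together with $Q=I$ is strictly feasible. There is thus a unique minimizer. Denote the minimum by $\Phi(C)$, so that $\Phi(\emptyset)=0$.

By convex duality there are pairs $(a_i,b_i)$ attaining the suprema in (3) such that the minimizer also minimizes (2) with these pairs held fixed. Any such choice of pairs may be used. Differentiating in $w$ and $\Sigma$ gives

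$$w=\sum_{i\in C}a_iz_i,\qquad \Sigma^{-1}=I+\sum_{i\in C}\frac{b_i}{s_i}z_iz_i^\top.\tag{4}$$

The program can therefore be solved within the span of the cache. It has $O(|C|^2)$ variables and needs only the labels and kernel matrix of the cache. We assume that it is solved exactly.

At the optimum, we abbreviate $\psi_i(m_i,s_i)$ to $\psi_i$ and call $\ell_i=b_is_i$ the *leverage* of example $i$. For hard penalties $b_i=a_i$. The first algorithm deletes examples of small leverage.

> **Input:** tolerance $\beta\ge0$. All penalties are hard.
>
> **Initialize:** $C=\emptyset$, $w=0$.
>
> **Loop:** For $t=1,\dots,T$, predict $\operatorname{sign}(w\cdot x_t)$ and receive $y_t$. If $w\cdot z_t\le\beta$:
>
> 1. Add $t$ to $C$ and solve (2).
> 2. While some $j\in C$ has $\ell_j\le1/6$, remove one such $j$ and solve (2) again.

Figure 1: The algorithm with a variable-size cache.

## 3 Analysis

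The main theorem says that the cache is governed by the margin dimension. The radius enters only the number of updates, and only through a logarithm. As in [5], the cache bound is linear in the tolerance.

**Theorem 1.** *Suppose that a unit vector $u$ satisfies $u\cdot z_t\ge\gamma>0$ for all $t$. At the end of every round, the cache of the algorithm in Fig. 1 has size at most*

$$S:=8\Big(\kappa+\frac{\beta\sqrt\kappa}{\gamma}\Big)\ \le\ 32(d+1)+\frac{16\beta\sqrt{d+1}}{\gamma}.$$

*The number of updates, and hence of mistakes, is at most*

$$10\,S\ln\Big(1+\frac{2R^2}{\gamma^2S}\Big)+\frac{20\beta^2}{\gamma^2}.$$

The proof uses three lemmas. The first compares $\kappa$ with $d$, the second bounds the total leverage, and the third controls changes in $\Phi$. The last two hold for both kinds of penalty.

**Lemma 1.** $\kappa\le4(d+1)$.

**Proof:** We use the following form of restricted invertibility. A nonzero positive semidefinite $N\times N$ matrix $G$ has a principal submatrix of order at least $\lfloor\operatorname{tr}G/(4\|G\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}G/(4N)$. This is Theorem 2 of [14], applied to $G^{1/2}$ and the standard basis with parameter $1/2$.

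Suppose that the inner minimum in (1) has value $f>4(d+1)$ for some $\mu$. By continuity we may take $\mu$ rational, and so uniform on a list of $N$ instances with repetitions. Let $H$ have the eigenvectors of $\sum_t\mu_tx_tx_t^\top$ and eigenvalues $\min\{1,\gamma/\sqrt{\lambda_j}\}$, read as $1$ when $\lambda_j=0$. The Gram matrix $G$ of the $N$ vectors $Hx_i$ satisfies

$$\operatorname{tr}G=N\gamma^2f,\qquad \|G\|\le N\gamma^2.$$

Hence some $d+1$ of these vectors have a Gram matrix that dominates $\gamma^2(d+1)I$. Since $H^2\preceq I$, the same holds for the Gram matrix $G_0$ of the corresponding instances. For every sign vector $y$, the equations $u\cdot x_i=\gamma y_i$ on these instances have a solution of squared norm $\gamma^2y^\top G_0^{-1}y\le1$. Thus $d+1$ instances are $\gamma$-shattered, a contradiction. ∎

Define $A=\sum_{i\in C}a_i$ and $\Lambda=\sum_{i\in C}\ell_i$, and let $v_i=Qz_i/s_i$, a unit vector. Multiplying the second equation of (4) by $Q$ on both sides gives

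$$\Sigma+\sum_{i\in C}\ell_iv_iv_i^\top=I.\tag{5}$$

In particular, $\Sigma\preceq I$ and $\Lambda=\operatorname{tr}(I-\Sigma)$.

**Lemma 2.** *There are $k,q\ge0$ with $k+q\le\kappa$ such that $\Lambda\le k+\gamma\sqrt q\,\sum_{i\in C}b_i$.*

**Proof:** The claim is trivial if all $b_i$ vanish. Otherwise take $\mu_i$ proportional to $b_i$ in (1), and let $\Pi$ attain the inner minimum. Let $k$ and $q$ be the two terms of that minimum.

We have $\operatorname{tr}(\Pi(I-\Sigma))\le k$. By (4), $I-\Sigma=\sum_i(b_i/s_i)z_iz_i^\top\Sigma$. Also $\|\Sigma z_i\|\le s_i$, because $\Sigma\preceq I$. Therefore

$$\operatorname{tr}\big((I-\Pi)(I-\Sigma)\big)\le\sum_ib_i\|z_i-\Pi z_i\|\le\gamma\sqrt q\,\sum_ib_i,$$

where both steps use the Cauchy–Schwarz inequality. Adding the two traces proves the lemma. ∎

Let $h(t)=t-\ln(1+t)$ for $t>-1$. This function is convex and nonnegative, with $h(0)=0$. The ratio $h(t)/t^2$ decreases from $1/2$ on $t>0$. We also have

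$$h(t)\le h(-t)\le\frac{t^2}{2(1-t)}\quad(0\le t<1),\qquad h(t)-\nu t\ge-h(-\nu)\quad(t>-1,\ \nu<1).\tag{6}$$

Given the optimum $(w,\Sigma)$ for $C$, write any other pair as

$$w'=w+Q\Delta,\qquad\Sigma'=Q(I+E)^2Q,$$

with $E$ symmetric and $I+E\succ0$. For any example, cached or not, put $v=Qz/s$, $p=v\cdot\Delta$ and $e=v^\top Ev$. Its values under the second pair satisfy

$$m'=m+sp,\qquad s'=s\|(I+E)v\|\ge s(1+e).\tag{7}$$

**Lemma 3.** *(a) For every unit vector $v$,*

$$F_C(w',\Sigma')-\Phi(C)\ge\max\{h(\|\Delta\|),\,h(v^\top Ev)\}.$$

*(b) If $j\in C$ and $a_js_j<1/2$, then*

$$\Phi(C)-\Phi(C\setminus\{j\})\le\psi_j+h(-2a_js_j).$$

**Proof:** For $i\in C$ define the remainder

$$\rho_i=\psi_i(m_i',s_i')-\psi_i+a_is_ip_i-\ell_ie_i.$$

Using the pair $(a_i,b_i)$ in (3), together with (7), shows that $\rho_i\ge0$. We first prove that also

$$\rho_i+\ell_ih(e_i)\ge\ell_ih(|p_i|).\tag{8}$$

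Drop the index. We may assume $b>0$, since otherwise $\ell=0$. Then $r:=s-\theta$ lies in $[0,s]$, and $0<a<c$. Moreover, $a$ maximizes $t(\beta-m)+t(1-t/c)r$ over $t$. With $\phi=a/c$, which is zero in the hard case, this gives

$$\beta-m=-(1-2\phi)r.$$

Set

$$\tau=\frac p{1+|p|},\qquad \nu=\tau(1-2\phi)+\frac{\tau^2b}{c},\qquad a'=a-\tau b,\qquad b'=b(1-\nu).$$

Since $b/c\le\phi(1-\phi)$,

$$1-\nu\ge(1-\tau(1-\phi))(1+\tau\phi)>0.\tag{9}$$

Also $a'(1-a'/c)=a(1-a/c)-b\nu\ge b'$. Thus $(a',b')$ is admissible in (3). Its value at $(m,s)$ is $\psi-\tau^2b^2r/c\ge\psi-\ell\tau^2b/c$. Evaluating it at $(m',s')$ and using (7) gives

$$\rho\ge\ell\,(\tau p-\tau^2b/c-\nu e).$$

Apply (6), then (9), and then the convexity of $h$ together with (6):

$$\begin{aligned}\rho/\ell+h(e)&\ge\tau p+\tau(1-2\phi)+\ln(1-\nu)\\&\ge\tau p-h(-\tau(1-\phi))-h(\tau\phi)\\&\ge\tau p-h(-|\tau|)\ =\ h(|p|).\end{aligned}$$

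This proves (8).

Next consider the first two terms of (2). On passing to $(w',\Sigma')$ they change by

$$\sum_{i\in C}a_is_ip_i+\tfrac12\Delta^\top\Sigma\Delta+\operatorname{tr}(\Sigma E)+\tfrac12\operatorname{tr}(\Sigma E^2)-\ln\det(I+E).$$

By (5), $\operatorname{tr}(\Sigma E)=\operatorname{tr}E-\sum_i\ell_ie_i$. Dropping the nonnegative term $\frac12\operatorname{tr}(\Sigma E^2)$, we obtain for every $J\subseteq C$

$$F_J(w',\Sigma')-\Phi(C)\ge G_J+\sum_{i\in C\setminus J}(a_is_ip_i-\ell_ie_i-\psi_i),\tag{10}$$

where

$$G_J=\tfrac12\Delta^\top\Sigma\Delta+\operatorname{tr}h(E)+\sum_{i\in J}\rho_i.$$

Jensen's inequality gives $v^\top h(E)v\ge h(v^\top Ev)$ for unit $v$. Since $h(E)\succeq0$, it follows that $G_J\ge h(v^\top Ev)$. By (5), it also follows that $\operatorname{tr}h(E)\ge\sum_{i\in C}\ell_ih(e_i)$.

Put $\delta=\|\Delta\|$. Since $|p_i|\le\delta$, the monotonicity of $h(t)/t^2$ and (5) give, for $\delta>0$,

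$$\tfrac12\Delta^\top\Sigma\Delta+\sum_{i\in J}\ell_ih(|p_i|)\ \ge\ \frac{h(\delta)}{\delta^2}\Big(\delta^2-\sum_{i\in C\setminus J}\ell_ip_i^2\Big).$$

Combining these facts with (8) yields the following bounds, which hold for $\delta=0$ as well:

$$G_C\ge h(\delta),\qquad G_{C\setminus\{j\}}\ge\ell_jh(e_j)+(1-\ell_j)h(\delta).$$

Part (a) follows from (10) with $J=C$.

For (b), note that $\ell_j\le a_js_j<1/2$. The last bound and $G_{C\setminus\{j\}}\ge h(e_j)$ together imply $G_{C\setminus\{j\}}\ge\frac12h(e_j)+\frac12h(\delta)$. By (10) and (6),

$$\begin{aligned}F_{C\setminus\{j\}}(w',\Sigma')-\Phi(C)&\ge\tfrac12\big(h(\delta)-2a_js_j\delta\big)+\tfrac12\big(h(e_j)-2\ell_je_j\big)-\psi_j\\&\ge-h(-2a_js_j)-\psi_j.\end{aligned}$$

Minimizing over $(w',\Sigma')$ proves (b). ∎

**Proof of Theorem 1:** We begin with the cache. By (4) and complementary slackness, $\|w\|^2=\beta A+\Lambda$. Also $\gamma A\le u\cdot w\le\|w\|$. Hence

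$$\gamma A\le\|w\|\le\beta/\gamma+\sqrt\Lambda.$$

Since $b_i=a_i$, Lemma 2 gives

$$\Lambda\le k+\frac{\beta\sqrt q}\gamma+\sqrt{q\Lambda}\le\kappa+\frac{\beta\sqrt\kappa}\gamma+\frac\Lambda4.$$

Thus $\Lambda\le S/6$. At the end of a round every cached example has leverage above $1/6$, so $|C|\le S$. Lemma 1 gives the bound in terms of $d$.

To count updates, we bound the final value of $\Phi$ from below and from above. Consider an insertion, and let $(w',\Sigma')$ be the optimum just after it. The new example has $m\le\beta$ and $m'\ge\beta+s'$, so (7) gives $p\ge1+e$. Hence either $\|\Delta\|\ge0.58$ or $e\le-0.42$. By Lemma 3(a), $\Phi$ increases by at least

$$\min\{h(0.58),h(-0.42)\}>0.1225.$$

By Lemma 3(b), a deletion decreases $\Phi$ by at most $h(-1/3)<0.0722$. There are no more deletions than insertions. After $M$ updates, therefore, $\Phi(C)\ge M/20$.

For the upper bound, take $0<\sigma\le1$. Let $\Sigma'$ equal $\sigma^2I$ on the span of the final cache and $I$ on its orthogonal complement. Let $w'=(\beta+\sigma R)u/\gamma$. This pair is feasible, and the span has dimension at most $S$, so

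$$\Phi(C)\le\frac{\beta^2+\sigma^2R^2}{\gamma^2}+\frac S2(\sigma^2-1-\ln\sigma^2).$$

For $\sigma^2=S/(S+2R^2/\gamma^2)$, the right side equals $\beta^2/\gamma^2+\frac S2\ln(1+2R^2/(\gamma^2S))$. Comparing the two bounds completes the proof. ∎

When $d$ is close to $R^2/\gamma^2$, the constant in Theorem 1 is worse than that of [5]. Alternating with the Perceptron removes this loss.

**Corollary 1.** *There is a deterministic algorithm without parameters that, under the assumption of Theorem 1, never stores more than*

$$\min\{R^2/\gamma^2,\ 64(d+1)\}$$

*examples and makes $O(d\ln(2+R^2/(\gamma^2d)))$ mistakes.*

**Proof:** Work in stages $j=0,1,\dots$. In stage $j$, run the Perceptron from an empty cache until it has made $2^j$ updates. Then run Fig. 1 with $\beta=0$, again from an empty cache, until a round ends with $2^j$ cached examples.

Each Perceptron run makes at most $R^2/\gamma^2$ updates [12]. The second half of stage $j$ is therefore reached only if $2^j\le R^2/\gamma^2$. By Theorem 1, stage $j\ge1$ is reached only if $2^{j-1}\le32(d+1)$. This proves the cache bound.

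The count of updates in the proof of Theorem 1 holds with any bound on the final cache size in place of $S$. So stage $j$ makes at most $2^j+10\cdot2^j\ln(1+2R^2/(\gamma^22^j))$ mistakes. Summing over $2^j\le64(d+1)$ gives the claim, since separability implies $d\ge1$. ∎

The next theorem shows that no set of instances admits a substantially smaller cache. It applies also to randomized learners with unlimited additional memory.

**Theorem 2.** *Any $d\ge1$ instances that are $\gamma$-shattered have a labeling, separable with margin $\gamma$, with the following property. Every $w$ spanned by at most $d/17$ of them misclassifies more than $d/17$ of them. Consequently, on $T$ independent uniform draws from these examples, a learner with a cache of size at most $d/17$ makes at least $T/17$ mistakes in expectation.*

**Proof:** Let $B=\lfloor d/17\rfloor$ and $N=\sum_{i\le B}\binom di$. The binary entropy of $1/17$ is less than $1/3$, so $N<2^{d/3}$. There are at most $N$ sets of $B$ instances. The classifiers in the span of one such set have VC dimension at most $B$, so by Sauer's lemma they produce at most $N$ labelings. Each labeling is within Hamming distance $B$ of $N$ labelings. Since $N^3<2^d$, some labeling is at distance more than $B$ from all those produced. It has margin $\gamma$ because the set is shattered. ∎

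The mistake bound of Corollary 1 is optimal for deterministic learners, by a standard bisection argument. Let $2\le d\le R^2/\gamma^2$ and work in $\mathbb R^d$. Orthogonal instances of norm $R$ force $d$ mistakes. Alternatively, take $r=\lfloor d/2\rfloor$ orthogonal planes. In each, bisect a half circle of candidate directions $j=\lfloor\log_2(R/(\gamma\sqrt r))\rfloor$ times with instances of norm $R$, always contradicting the learner. The normalized sum of the midpoints of the surviving arcs has margin at least $R2^{-j}/\sqrt r\ge\gamma$. The better of the two strategies forces $\Omega(d\ln(2+R^2/(\gamma^2d)))$ mistakes.

## 4 A Fixed-Size Cache for Inseparable Data

We now allow arbitrary labels. Fix $\gamma>0$. For $\|u\|\le1$, define the hinge losses

$$\xi_t=\max\{0,\,1-u\cdot z_t/\gamma\},\qquad L(u)=\sum_t\xi_t.$$

Some deletions must now lose information. The algorithm in Fig. 2 first shrinks all weights, at a cost that can be charged mostly to the loss of $u$. After this step, half of the cache can be deleted cheaply.

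> **Input:** margin $\gamma$, dimension bound $D\ge1$, accuracy $\epsilon\in(0,1]$. All penalties are soft.
>
> **Initialize:** $\eta=\epsilon/36$, $B=2\lceil D\eta^{-2}\ln(1/\eta)\rceil$, $C=\emptyset$, $w=0$. Every instance is divided by $2\gamma\sqrt D$ on arrival.
>
> **Loop:** For $t=1,\dots,T$, predict $\operatorname{sign}(w\cdot x_t)$ and receive $y_t$. If $w\cdot z_t\le0$:
>
> 1. Add $t$ to $C$ with weight $c_t=\eta$ and solve (2).
> 2. If $|C|=B$:
>    - (a) Multiply all weights by $\eta^2$ and solve (2).
>    - (b) Repeat $B/2$ times: remove a $j\in C$ minimizing $\psi_j+a_js_j$ and solve (2).

Figure 2: The algorithm with a fixed-size cache.

**Theorem 3.** *Suppose $D\ge\kappa$; in particular, $D=4(d+1)$ suffices. The algorithm in Fig. 2 stores at most $B=O(D\epsilon^{-2}\ln(2/\epsilon))$ examples. For every sequence of labels and every $u$ with $\|u\|\le1$, its number of mistakes is at most*

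$$(1+\epsilon)\Big(L(u)+\frac{4D}{\eta}\ln\frac{\Gamma}{\eta^2}\Big),\qquad\text{where }\ \Gamma=1+\frac R{\gamma\sqrt D}.$$

Up to a constant and the factor $\ln(2/\epsilon)$, this is the budget of [10] with $d+1$ in place of $R^2/\gamma^2$. By Theorem 2, a budget of order $d$ is necessary even when $L(u)=0$.

**Proof:** Scaling the instances and $\gamma$ together changes none of $\kappa$, $R/\gamma$ and $\xi_t$. We may therefore assume $\gamma=1/(2\sqrt D)$. We track the potential

$$V=\Phi(C)-\sum_{i\in C}c_i\xi_i,$$

which starts at zero.

*Bounds at an optimum.* The bounds in this step hold for every cache and all positive weights. If $b_i>0$ then $s_i\ge1$, so $\sum_ib_i\le\Lambda$. Lemma 2 gives $\Lambda\le D+\Lambda/2$, that is, $\Lambda\le2D$. By (3) and (4),

$$\sum_i\psi_i=A-\|w\|^2+\sum_ib_i(s_i-1)\le A-\|w\|^2+2D.\tag{11}$$

Since $1\le\xi_i+u\cdot z_i/\gamma$ and $0\le a_i\le c_i$, we have $A\le\sum_ic_i\xi_i+2\sqrt D\,\|w\|$. Therefore

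$$\sum_i\psi_i\le\sum_ic_i\xi_i+3D.\tag{12}$$

We also claim that $a_is_i\le a_i+\psi_i+\ell_i$. This is clear if $s_i\le1$ or $a_i=0$. Otherwise put $r=s_i-1>0$. Optimality in (3) gives $b_i=a_i(1-a_i/c_i)$ and $1-m_i\ge-(1-2a_i/c_i)r$. Hence $\psi_i\ge ra_i^2/c_i=r(a_i-b_i)$, which implies the claim. Summing the claim and using (11),

$$\sum_i(\psi_i+a_is_i)\le3A+6D.\tag{13}$$

*Shrinking the weights.* Fix the cache and write $V(c)$ and $\Phi(c)$ for the values at a weight vector $c$. Let $0<\zeta<1$. Evaluate the objective with weights $c$ at the optimum for weights $\zeta c$. By (12),

$$\Phi(c)\le\Phi(\zeta c)+(\zeta^{-1}-1)\Big(\zeta\sum_ic_i\xi_i+3D\Big).$$

Equivalently, $V(c)\le V(\zeta c)+3D(\zeta^{-1}-1)$. Apply this $N$ times with $\zeta=\lambda^{1/N}$ and let $N\to\infty$. This gives

$$V(c)\le V(\lambda c)+3D\ln(1/\lambda)\qquad(0<\lambda<1).\tag{14}$$

*Insertions.* The new example has $m\le0$. Let $(w',\Sigma')$ be the optimum after its insertion, and put $\delta=\|\Delta\|$.

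If $s\le4$, use $(a,b)=(\eta,0)$ in (3). By (7), the new penalty is at least $\eta-4\eta\delta$. By Lemma 3(a), $\Phi$ rises by at least $\eta+h(\delta)-4\eta\delta$.

If $s>4$, the pair $(a,b)=(2\eta/s,\eta/s)$ is admissible, and the new penalty is at least $\eta(1+e-2\delta)$. By Lemma 3(a), $\Phi$ rises by at least

$$\eta+\tfrac12\big(h(\delta)-4\eta\delta\big)+\tfrac12\big(h(e)+2\eta e\big).$$

In both cases (6) shows that the rise is at least $\eta-h(-4\eta)\ge\eta-9\eta^2$, because $\eta\le1/36$. Thus inserting example $t$ changes $V$ by at least $\eta-9\eta^2-\eta\xi_t$.

*Halving the cache.* By (14), step 2(a) lowers $V$ by at most $6D\ln(1/\eta)$. No weight ever exceeds $\eta$, so after this step the total weight is at most

$$\eta^3B\le3D\eta\ln(1/\eta)\le D.\tag{15}$$

Hence $A\le D$ throughout step 2(b). When the cache has $N>B/2$ members, (13) shows that the chosen example satisfies

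$$\psi_j+a_js_j\le9D/N\le1/6.$$

By convexity, $h(-2t)\le t$ on $[0,1/6]$. Lemma 3(b) now shows that the deletion lowers $\Phi$, and hence $V$, by at most $9D/N$. Summing over $B/2<N\le B$ gives at most $9D\ln2\le2D\ln(1/\eta)$.

All of step 2 therefore lowers $V$ by at most $8D\ln(1/\eta)\le8\eta^2\cdot B/2$. This is at most $8\eta^2$ per deleted example.

*Conclusion.* After $M$ insertions there have been at most $M$ deletions. The final potential thus satisfies

$$V\ge\eta(1-17\eta)M-\eta L(u).$$

On the other hand, each penalty at $(w,\Sigma)=(0,I)$ is at most $c_i(1+\|z_i\|/4)\le c_i\Gamma$. Take $\lambda=\eta^2/\Gamma$. By (15), $V(\lambda c)\le\Phi(\lambda c)\le\eta^3B\le D$. Then (14) gives

$$V\le D+3D\ln(\Gamma/\eta^2)\le4D\ln(\Gamma/\eta^2).$$

Every mistake causes an insertion, and $1-17\eta\ge1-\epsilon/2\ge1/(1+\epsilon)$. The theorem follows. ∎

## 5 Summary

For every kernel and every set of instances, the cache needed for online classification with margin $\gamma$ is within a constant factor of the margin dimension. A cache of this size is compatible with the optimal worst-case number of mistakes. For fixed $\epsilon$, it also suffices for a hinge-loss bound with coefficient $1+\epsilon$.

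The results are theoretical, and we report no experiments. Each insertion or deletion solves a convex program on the cache, which costs more than a Perceptron step, and the constants have not been optimized. It remains open whether a few Newton steps can replace the exact solution, and whether the factor $\ln(2/\epsilon)$ in the budget of Theorem 3 is necessary.
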